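# The Parametric Bootstrap for a Normal Covariance Matrix Is Conservative to First Order for Any Number of Genes

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Van der Laan and Bryan (2001) assessed the error in an estimated covariance matrix of $p$ genes by resampling from a fitted normal model. Their consistency theory requires $n/\log p\to\infty$, where $n$ is the sample size. We show that, for normal data, the bootstrap error bound is valid to first order with no condition on $p$ or on the covariance matrix.

The result covers a class of losses, fixed before the data are seen, that includes the largest entrywise error, the operator norm, sparse spectral norms and every injective norm. As $n\to\infty$, the bootstrap quantile of the loss lies between $1-o_P(1)$ and $4+o_P(1)$ times the true quantile, and both constants are best possible. Any fixed inflation $1+\epsilon$ therefore gives a confidence region that is asymptotically valid, uniformly in the dimension and the covariance. For the losses in the class that are suprema of quadratic forms, the ratio tends to one if and only if the effective rank is $o(n)$.

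The main step is a comparison inequality for weighted Wishart processes on arbitrary index sets, proved with the ultrametricity and synchronization theorems for spin glasses.

*Some key words:* Covariance matrix, effective rank, gene expression, parametric bootstrap, ultrametricity, Wishart distribution.

## 1. INTRODUCTION

### 1.1. Context

Gene clusters and coexpression networks are functions of a covariance matrix, and their reliability depends on the error in its estimate. Van der Laan and Bryan (2001) measured this error by the parametric bootstrap. For 27 leukemia patients and 5925 genes, they reported a bootstrap quantile of the largest error in a covariance. Could such a number be much too small? The fitted covariance matrix has rank at most 26 and need not resemble the true one.

Most theory addresses this question by restricting the dimension until a Gaussian approximation holds. For maxima, the sharp general condition is $\log^3p=o(n)$ (Chernozhukov et al., 2026; see also Lopes and Masini, 2026). For spectral norms, the conditions involve small dimension, small effective rank or decaying eigenvalues (Han, Xu and Zhou, 2018; Lopes, Erichson and Mahoney, 2023; Giessing, 2023). Union bounds allow any $p$, but they ignore dependence between genes.

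When the sample covariance is inconsistent, the available results mainly concern the spectrum. El Karoui and Purdom (2016) documented failures of the nonparametric bootstrap. Lopes, Blandino and Aue (2019) and Dette and Rohde (2024) designed special resampling methods for spectral statistics. Han (2022) and Stojnic (2026) determined the first-order size of the operator norm error. We know of no earlier validity theorem for the ordinary parametric bootstrap in this regime, even for the largest entrywise error with $\log p$ of order $n$.

### 1.2. Overview of the argument

In standard coordinates, $n$ times the true error is $\sum_i(g_ig_i^T-I)$, with independent standard normal vectors $g_i$. The bootstrap error is essentially $\sum_i d_i(g_ig_i^T-I)$, where the weights $d_i$ have a limit law $\nu$ with second and third moments equal to one.

We change the weights one at a time. In the limit, the contribution of an observation of weight $t$ to a smoothed supremum has the form
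$$\int\frac{t^2}{1-tx}\,\rho(dx),\qquad \rho\ge0 .$$
The measure $\rho$ depends on the loss and the covariance, but we never need to find it. Since $t^2\nu(dt)$ is a probability measure with mean one, Jensen's inequality gives
$$\int\frac{t^2}{1-tx}\,\nu(dt)\ \ge\ \frac1{1-x}.$$
On average, then, replacing a true weight by a bootstrap weight increases the error.

### 1.3. Relation to earlier methods

Matching the third moment of the weights is a classical route to second-order accuracy (Mammen, 1993). Here it fixes the sign of a first-order bias. Deng (2020) used a small inflation of the critical value for maxima of sums.

The structural input is due to Panchenko (2013a, 2013b, 2018a, 2018b). The perturbation in Step 4 of section 4.3 is standard in that literature, and the Gaussian recursion in Lemma 4.2 is the one behind the formula of Crisanti and Sommers (1992). Equal weights give Hamiltonians of Hopfield type; for the free energy of that model see Ali et al. (2026). Our comparison needs neither a formula for the limit nor any product structure in the index set.

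### 1.4. Organization of the paper

Section 2 defines the losses and the bootstrap. Section 3 states the results and reduces them to two statements about weighted Wishart matrices. Section 4 proves the main one, and section 5 treats the simpler case of small effective rank.

## 2. THE COVARIANCE ERROR AND THE PARAMETRIC BOOTSTRAP

### 2.1. Error criteria and losses

Let $Y_1,\dots,Y_{n+1}$ be independent $N_p(\mu,\Sigma)$ vectors. Let $\hat\mu$ be their mean and $\hat\Sigma$ their sample covariance, with divisor $n$. Fix a compact, convex, symmetric set $\mathcal U\subset\mathbb R^p$ of contrasts, and define
$$\|A\|_{\mathcal U}=\max_{u,v\in\mathcal U}|u^TAv|,\qquad \sigma^2=\max_{u\in\mathcal U}u^T\Sigma u,\qquad w=E\max_{u\in\mathcal U}|u^T(Y_1-\mu)| .$$
We assume $\sigma>0$. The *effective rank* is $r=w^2/\sigma^2\ge2/\pi$. Koltchinskii and Lounici (2017, Theorem 4) proved that, for a universal constant $C$,
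$$C^{-1}e_n\le E\|\hat\Sigma-\Sigma\|_{\mathcal U}\le Ce_n,\qquad e_n=\frac{\sigma w}{\sqrt n}+\frac{w^2}{n}.\tag{1}$$
This applies to any bounded set, since taking the closed symmetric convex hull changes none of the quantities.

A *criterion of order $K$* is a nonrandom function of a symmetric matrix of the form
$$F(A)=\sup_{V\in\mathcal V}\{\operatorname{tr}(JV^TAV)+c(V)\}.\tag{2}$$
Here $\mathcal V$ is any nonempty set of $p\times K$ matrices with columns in $\mathcal U$, the matrix $J$ is diagonal with entries $\pm1$, and $c$ is bounded above. Clearly $|F(A)-F(A')|\le K\|A-A'\|_{\mathcal U}$.

A *loss of order $K$* is a criterion $L$ with $c=0$ that is a seminorm and satisfies $L\ge\|\cdot\|_{\mathcal U}/K$. A loss is *quadratic* if $L(A)=\sup_{u\in\mathcal U_0}|u^TAu|$ for some $\mathcal U_0\subset\mathcal U$. By polarization, every injective norm $\|\cdot\|_{\mathcal U}$ is a loss of order 2.

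Table 1. *Examples of losses of order at most 3.*

| Loss | $\mathcal U$ | Bound on $r$ | Quadratic? |
|---|---|---|---|
| Largest absolute entry | $\ell_1$ ball | $2\log(2p)$ | no |
| Largest signed sum of entries | cube | $p$ | no |
| Operator norm | $\ell_2$ ball | $\operatorname{tr}\Sigma/\lambda_{\max}(\Sigma)$ | yes |
| Largest operator norm over sets of $k\ge2$ genes | hull of $k$-sparse unit vectors | $Ck\log(ep/k)$ | yes |

For the last row, split each $k$-sparse vector into three pieces with at most $k/2$ nonzero entries each. This gives $\|\cdot\|_{\mathcal U}\le3L$.

### 2.2. The parametric bootstrap

Draw $n+1$ vectors from $N_p(\hat\mu,\hat\Sigma)$, which may be singular, and let $\tilde\Sigma$ be their sample covariance. Write $P^*$ and $E^*$ for probability and expectation given the data. Fix $\alpha\in(0,1)$. Let $q$ be the $(1-\alpha)$-quantile of $L(\hat\Sigma-\Sigma)$, and let $\hat q$ be that of $L(\tilde\Sigma-\hat\Sigma)$ under $P^*$. The confidence region is
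$$\mathcal C_\epsilon=\{\Sigma'\succeq0:\ L(\hat\Sigma-\Sigma')\le(1+\epsilon)\hat q\}.$$

### 2.3. Interpretation for subset rules

Consider any rule that selects or clusters genes from a covariance matrix. Report a feature of its output, such as two genes sharing a cluster, when the feature holds throughout $\mathcal C_\epsilon$. If $\Sigma\in\mathcal C_\epsilon$, every reported feature of every rule is true. For rules that also use $\mu$, one adds a confidence region for $\mu$ and splits $\alpha$ between the two.

## 3. ASYMPTOTIC THEORY

### 3.1. Statements

Throughout, the data are normal, $K$ and $\alpha$ are fixed, and $n\to\infty$. The quantities $p,\mu,\Sigma,\mathcal U$ and the criterion may change arbitrarily with $n$, so the conclusions are uniform in them.

**THEOREM 3.1 (VALIDITY FOR ANY NUMBER OF GENES).** *Let $L$ be a loss of order $K$.*

*(a) For every $\epsilon>0$,*
$$P(1-\epsilon\le\hat q/q\le4+\epsilon)\to1\qquad\text{and}\qquad\liminf P(\Sigma\in\mathcal C_\epsilon)\ge1-\alpha .$$

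*(b) If $r/n\to0$, then $\hat q/q\to1$ in probability.*

*(c) If $L$ is quadratic and $r/n\ge\gamma>0$, then $P(\hat q/q\ge1+c_0)\to1$ for some $c_0=c_0(\gamma,K)>0$, and $P(\Sigma\in\mathcal C_0)\to1$.*

*(d) If $r/n\to\infty$, then $\hat q/q\to3$ in probability for $L=\|\cdot\|_{\mathcal U}$, and $\hat q/q\to4$ in probability for $L(A)=\max_{u,v\in\mathcal U}(u^TAu-v^TAv)$.*

The next theorem allows one-sided errors and a separate tolerance for each contrast. An example is $F(A)=\max_{ij}(|A_{ij}|-\tau_{ij})$, which is positive when some entry exceeds its tolerance $\tau_{ij}$.

**THEOREM 3.2 (ERROR PROBABILITIES).** *Let $F$ be a criterion of order $K$ and let $\epsilon>0$. With probability tending to one,*
$$P\{F(\hat\Sigma-\Sigma)>\epsilon e_n\}\le P^*\{F(\tilde\Sigma-\hat\Sigma)>0\}+\epsilon .$$

**THEOREM 3.3 (PLANNING FROM A PILOT STUDY).** *Fit the model to $m+1$ arrays, where $m\le n$ and $m/n\to y\in(0,1]$. For a loss of order $K$, compute $\hat q$ from resamples of size $n+1$, and let $q$ be the true quantile for a study of size $n+1$. Then $P\{\hat q\ge(1-\epsilon)q\}\to1$ for every $\epsilon>0$.*

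These theorems follow from two results in standard coordinates. Put $U=\Sigma^{1/2}\mathcal U$, a set of Euclidean radius $\sigma$ and Gaussian width $w$. From now on, criteria are defined relative to $U$. Let $G$ be an $n\times p$ standard Gaussian matrix with rows $g_i^T$. For $d\in\mathbb R^n$ put
$$A_d=\sum_{i=1}^nd_i(g_ig_i^T-I),\qquad \mathcal M(d)=EF(A_d),\qquad s=ne_n=w(\sqrt n\sigma+w).$$
We write $\mathbf 1=(1,\dots,1)$.

Call a probability measure $\nu$ *admissible* if its support is an interval $[a,b]$ with $a<0$ and $b>1$, it has no atom at $a$ or $b$, and
$$\int t^2\,\nu(dt)=\int t^3\,\nu(dt)=1 .$$
Its quantile function is then continuous on $[0,1]$. Let $d_i^\circ$ be its $i/n$-quantile.

**THEOREM 3.4 (COMPARISON).** *Let $\nu$ be admissible, let $F$ be a criterion of order $K$, and suppose that $\sigma\le1$ and $w\le\sqrt n$. Then*
$$\mathcal M(d^\circ)\ge\mathcal M(\mathbf 1)-o(n).$$
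*If $K=1$, then for each fixed $\kappa\in[0,(b-1)/2]$,*
$$\mathcal M(d^\circ)\ge\mathcal M((1+\kappa)\mathbf 1)-C_\nu\kappa^{3/2}n-o(n).$$

**PROPOSITION 3.5 (SMALL EFFECTIVE RANK).** *Let $Z=(\Gamma+\Gamma^T)/\sqrt2$, where $\Gamma$ is a $p\times p$ standard Gaussian matrix. If $r\le n$, then for every $d$ and every criterion of order $K$,*
$$|\mathcal M(d)-EF(\|d\|_2Z)|\le C_K\|d\|_\infty(r/n)^{1/8}s .$$

### 3.2. Reduction to weighted Wishart matrices

Constants may depend on $K$. We use the inequalities of Poincaré, Chevet–Gordon and Sudakov, and Gaussian concentration, without further reference. In particular, $E\|Z\|_U\le C\sigma w$.

Let $nW$ be a standard $n\times n$ Wishart matrix with $n$ degrees of freedom, independent of $G$. We may write
$$n\hat\Sigma=\Sigma^{1/2}G^TG\Sigma^{1/2},\qquad n\tilde\Sigma=\Sigma^{1/2}G^TWG\Sigma^{1/2}.$$
After replacing $V$ by $\Sigma^{1/2}V$ and $c$ by $nc$, the true and bootstrap criteria, divided by $e_n$, become
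$$T=F(A_{\mathbf 1})/s,\qquad T^*=F(G^T(W-I)G)/s .$$

Let $\hat d$ be the vector of eigenvalues of $W-I$ in increasing order. By rotation invariance, $G^T(W-I)G$ has the unconditional law of $A_{\hat d}+(\sum_i\hat d_i)I$. The sum $\sum_i\hat d_i$ has mean zero and variance two, so the last term changes $T^*$ by $o(1)$ in $L^1$.

Let $\nu$ be the Marchenko–Pastur law of ratio one, shifted by $-1$. It is admissible, with support $[-1,3]$. The empirical law of $\hat d$ converges to $\nu$, and its extremes converge to the ends of the support (Bai and Silverstein, 2010). Since $E\|W\|_{op}^2$ is bounded,
$$E\|\hat d-d^\circ\|_\infty\to0.\tag{3}$$

**LEMMA 3.6.** *Put $d_\pm=\max(0,\max_i\pm d_i)$.*

*(i) Every seminorm $L$ satisfies $EL(A_d)\le(d_++d_-)EL(A_{\mathbf 1})$. Hence $E\|A_d\|_U\le C\|d\|_\infty s$ and $|\mathcal M(d)-\mathcal M(d')|\le C\|d-d'\|_\infty s$.*

*(ii) $E\max_U|Gu|^2\le(\sqrt n\sigma+w)^2+\sigma^2$ and $\operatorname{Var}F(A_d)\le C\|d\|_\infty^2s^2/r$.*

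*(iii) $\operatorname{Var}(E^*T^*)\le C/n$.*

*Proof.* (i) The map $d\mapsto EL(A_d)$ is convex, so its maximum on $[0,1]^n$ is at a vertex. By Jensen's inequality that vertex can be taken to be $\mathbf 1$. Split $d$ into its positive and negative parts, and use (1).

(ii) The variable $\max_U|Gu|$ has mean at most $\sqrt n\sigma+w$ and variance at most $\sigma^2$. The gradient of $F(A_d)$ in $G$ has norm at most $2K\|d\|_\infty\sigma\max_U|Gu|$. Apply Poincaré's inequality.

(iii) The derivative of $sE^*T^*$ with respect to $G$, in a direction $H$ with $\|H\|_{HS}=1$, is at most
$$2K\,E_W\max_{u,v\in U}|(Hu)^T(W-I)Gv|.$$
The set $HU$ has radius and width at most $\sigma$. The set $GU\subset\mathbb R^n$ has a radius $\sigma'$ and a width $w'$ with $\sqrt{2/\pi}\le w'/\sigma'\le\sqrt n$. Applying (1) to $W$ and the set $HU/\sigma\cup GU/\sigma'$ bounds the derivative by $C\sigma w'/\sqrt n$. Also $Ew'^2\le n(w^2+\sigma^2)$. Poincaré's inequality now gives $\operatorname{Var}(sE^*T^*)\le C\sigma^2w^2\le Cs^2/n$. $\square$

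### 3.3. Proofs of Theorems 3.1–3.3

By passing to subsequences, it is enough to treat two cases. The coverage statement in Theorem 3.1(a) follows from the ratio statement, because $P\{L(\hat\Sigma-\Sigma)\le q\}\ge1-\alpha$.

*The case $r/n\ge\gamma>0$.* Rescale so that $\max(\sigma,w/\sqrt n)=1$. Then $\min(1,\sqrt\gamma)\,n\le s\le2n$. By (3) and Lemma 3.6,
$$T=\mathcal M(\mathbf 1)/s+o_P(1),\qquad T^*=\mathcal M(d^\circ)/s+o_P(1).$$
By Markov's inequality, the second statement also holds conditionally on the data, in probability. Theorem 3.2 now follows from Theorem 3.4.

For a loss, (1) gives $\mathcal M(\mathbf 1)\ge s/C$. Therefore
$$\hat q/q=\mathcal M(d^\circ)/\mathcal M(\mathbf 1)+o_P(1).$$
Theorem 3.4 bounds this ratio below by $1-o(1)$, and Lemma 3.6(i) bounds it above by 4. This proves (a).

A quadratic loss is the maximum of the two criteria $\sup_{u\in U_0}\pm u^TAu$ of order one. By Lemma 3.6(ii), its mean is the larger of their means, up to $o(n)$. The second part of Theorem 3.4 and homogeneity give
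$$\mathcal M(d^\circ)\ge(1+\kappa)\mathcal M(\mathbf 1)-C\kappa^{3/2}n-o(n).$$
A small fixed $\kappa$, together with the concentration of $T$, proves (c).

If $r/n\to\infty$, then $n\sigma^2=o(w^2)$ and $E\max_U|Gu|^2\le(1+o(1))w^2$. Jensen's inequality, applied to all rows except one of largest weight, gives $E\max_Uu^TA_du\ge d_+(w^2-\sigma^2)$. Hence, for bounded weights,
$$E\max_{u\in U}u^TA_du=(d_++o(1))w^2,\qquad E\|A_d\|_U=(\|d\|_\infty+o(1))w^2 .$$
The pair $(d_+,d_-)$ equals $(1,0)$ for $\mathbf 1$ and tends to $(3,1)$ for $d^\circ$. This proves (d).

*The case $r/n\to0$.* Put $T^\circ=F(\sqrt nZ)/s$. The maximum of a criterion and a constant is again a criterion, because $V=0$ is allowed in (2). Also $\|d^\circ\|_2^2/n\to1$. Proposition 3.5, (3) and Lemma 3.6 therefore give, for each $t$,
$$E(T\vee t)=E(T^\circ\vee t)+o(1),\qquad E^*(T^*\vee t)=E(T^\circ\vee t)+o_P(1).\tag{4}$$
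The function $1+\{(x\vee0)-(x\vee\epsilon)\}/\epsilon$ lies between $1\{x>\epsilon\}$ and $1\{x>0\}$. This proves Theorem 3.2.

For a loss, $T^\circ$ is tight, so we may assume that it converges to a law with distribution function $H_0$. By (4), the law of $T$ converges to the same limit, and so does the conditional law of $T^*$, in probability. Gaussian measure is log-concave, so $H_0$ is log-concave. It is therefore strictly increasing where $0<H_0<1$, and both $q/e_n$ and $\hat q/e_n$ converge to its $(1-\alpha)$-quantile.

It remains to check that this quantile is positive. Choose $u_0\in U$ with $|u_0|=\sigma$. The covariance of $Zu_0$ dominates $\sigma^2I$. For $\delta\le1/2$, Anderson's inequality gives
$$P\{L(Z)\le\delta\sigma w/K\}\le P\{\max_U|g_1^Tu|\le\delta w\}\le\sqrt\delta+4\delta .$$
For the last bound, use $u_0$ alone if $r\le1/\delta$, and Chebyshev's inequality otherwise. Thus $H_0(0)=0$. This proves (b) and completes (a).

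*The pilot study.* Now $G$ has $m$ rows, $nW$ is an $m\times m$ Wishart matrix with $n$ degrees of freedom, and the bootstrap matrix is $(n/m)G^T(W-I)G$. Its weights are the eigenvalues of $(n/m)(W-I)$, padded with $n-m$ zeros.

The Marchenko–Pastur law of ratio $y$ has variance $y$ and third central moment $y^2$. The limit law of the weights is therefore admissible, with support $[1-2/\sqrt y,\,1+2/\sqrt y]$. Statement (3) and Lemma 3.6 hold by the same arguments, with constants depending on $y$. The two cases above then give the lower bound on $\hat q/q$. $\square$

## 4. THE COMPARISON INEQUALITY

### 4.1. Results used from spin glass theory

Fix a positive semidefinite $K\times K$ matrix $Q$. A *system* is a random probability measure, with average $\langle\cdot\rangle$, on a finite set of matrices satisfying $V^TV=Q$. Independent draws $V_1,V_2,\dots$ from it have *overlaps* $R_{\ell\ell'}=V_\ell^TV_{\ell'}$.

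Let $\chi_1,\chi_2,\dots$ list the finite products of the functions $R\mapsto x^TR^{\circ j}x$, where $j\ge1$, the vector $x$ is rational, and $R^{\circ j}$ is the entrywise power. Each $\chi_\theta(V^TV')$ is a covariance kernel. The *Ghirlanda–Guerra identities* are
$$k\,Ef\chi_\theta(R_{1,k+1})=Ef\;E\chi_\theta(R_{12})+\sum_{\ell=2}^kEf\chi_\theta(R_{1\ell}),\tag{5}$$
for all $\theta$, all $k\ge2$, and all bounded continuous functions $f$ of the overlaps among the first $k$ draws.

A *cascade* consists of numbers $0=\zeta_0<\dots<\zeta_k=1$ and positive semidefinite matrices $\Delta_0,\dots,\Delta_k$ with sum $Q$. Take independent $z_l\sim N(0,\Delta_l)$ and define
$$f_k=h,\qquad f_{l-1}(z)=\zeta_l^{-1}\log E\exp\{\zeta_lf_l(z+z_l)\},\qquad\mathcal P(h)=Ef_0(z_0).\tag{6}$$
Let $\mathcal H$ be the class of continuous $h:\mathbb R^K\to\mathbb R$ that are bounded above and satisfy $|h(z)|\le C(1+|z|^2)$ for some $C$.

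We use three published results. In the first two, $R$ is a distributional limit of overlap arrays and satisfies (5).

**(P1)** There is a continuous map $\Phi$ from $[0,\infty)$ to the positive semidefinite matrices, nondecreasing in the matrix order, such that $R_{\ell\ell'}=\Phi(\operatorname{tr}R_{\ell\ell'})$ almost surely for $\ell\ne\ell'$ (Panchenko, 2018a, Theorem 3; 2018b, section 5).

**(P2)** Let finitely supported laws on $[0,\operatorname{tr}Q]$ converge to the law of $\operatorname{tr}R_{12}$. Then the off-diagonal overlap arrays of the Ruelle probability cascades with these overlap laws converge in distribution to $(\operatorname{tr}R_{\ell\ell'})_{\ell\ne\ell'}$ (Panchenko, 2013b, Theorems 2.13 and 2.17, which rest on Panchenko, 2013a). The scalar identities required there follow from (5), since powers of the trace are linear combinations of the $\chi_\theta$.

**(P3)** Consider a Ruelle cascade with weights $v_\alpha$, overlap values $y_0<\dots<y_{k-1}$, and $\zeta_l=P(\text{overlap}\le y_{l-1})$. Let $z(\alpha)$ be an independent centered Gaussian field with covariance $\Delta_0+\dots+\Delta_l$ at overlap $y_l$. Then, for $h\in\mathcal H$,
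$$E\log\sum_\alpha v_\alpha E_{z_k}e^{h(z(\alpha)+z_k)}=\mathcal P(h)$$
(Panchenko, 2013b, Theorem 2.9).

### 4.2. The contribution of one observation

Consider a sequence of systems whose overlap arrays converge in distribution to an array satisfying (5). With an independent standard normal vector $g$, put
$$\Psi_n(h)=E\log\langle\exp h(V^Tg)\rangle_n .$$

**LEMMA 4.1.** *There are cascades, with functionals $\mathcal P_j$, such that $\lim_n\Psi_n(h)=\lim_j\mathcal P_j(h)$ for every $h\in\mathcal H$. We denote the common limit by $\Psi(h)$.*

*Proof.* The Gram matrix of two draws is positive semidefinite, so $\Phi\preceq Q$ on the support of $\operatorname{tr}R_{12}$. Approximate the law of $\operatorname{tr}R_{12}$ by laws on finitely many points $y_0<\dots<y_{k-1}$ of its support. Set
$$\Delta_0=\Phi(y_0),\qquad\Delta_l=\Phi(y_l)-\Phi(y_{l-1})\quad(0<l<k),\qquad\Delta_k=Q-\Phi(y_{k-1}).$$

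For bounded $h$, approximate the logarithm uniformly by polynomials. Each moment of $\langle e^h\rangle_n$ is the expectation of a bounded continuous function of finitely many overlaps. The corresponding moment of the sum in (P3) is the expectation of the same function, with diagonal blocks $Q$ and off-diagonal blocks $\Phi(\text{overlap})$. Now (P1) and (P2) give the claim for bounded $h$.

For general $h\in\mathcal H$, two applications of Jensen's inequality give
$$0\le\Psi_n(h\vee(-\tau))-\Psi_n(h)\le E\log(1+e^{-\tau-\langle h\rangle_n})\le E\log(1+e^{-\tau-h(z)}),$$
where $z\sim N(0,Q)$. By (P3), the same bound holds for $\mathcal P_j$. It tends to zero as $\tau\to\infty$. $\square$

For $\beta>0$ put
$$h_t(z)=\beta t\,(z^TJz-\operatorname{tr}JQ),\qquad\psi(t)=\beta^{-1}\sup_\tau\Psi(h_t\wedge\tau).$$
By Jensen's inequality, $\Psi_n(h_t)\ge0$ and $\psi(t)\ge0$.

**LEMMA 4.2.** *There are $x_-\le0\le x_+$ and a finite nonnegative measure $\rho$ on $[x_-,x_+]$ such that*
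$$\psi(t)=\int\frac{t^2}{1-tx}\,\rho(dx)\quad\text{if }\max(tx_-,tx_+)<1,$$
*and $\psi(t)=\infty$ if $\max(tx_-,tx_+)>1$. If $K=1$, then $\rho([-\delta,\delta])\le Q\delta$ for all $\delta>0$.*

*Proof. A single cascade.* Put
$$D_l=2\sum_{i>l}\zeta_i\Delta_i,\qquad D=D_0,\qquad D_l(v)=D_l+2v\zeta_l\Delta_l\quad(0\le v\le1).$$
Let $A$ be symmetric, with all eigenvalues of $D^{1/2}AD^{1/2}$ below one. If $0\preceq D'\preceq D$, then $D'^{1/2}=OD^{1/2}$ for a contraction $O$. So the spectrum of $D'^{1/2}AD'^{1/2}$ lies in the convex hull of zero and the spectrum of $D^{1/2}AD^{1/2}$. In particular, $\det(I-D_l(v)A)>0$ for all $l$ and $v$.

Start (6) from $z^TAz$. Downward induction shows that $f_l(z)=z^TA_lz+\text{constant}$, where $A_l=A(I-D_lA)^{-1}$. Indeed,
$$\det(I-2v\zeta_l\Delta_lA_l)=\frac{\det(I-D_l(v)A)}{\det(I-D_lA)}>0\qquad(0\le v\le1),$$
so the Gaussian integral at level $l$ converges. It replaces $A_l$ by $A_l(I-2\zeta_l\Delta_lA_l)^{-1}=A_{l-1}$, and it adds to the constant
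$$-\frac1{2\zeta_l}\log\frac{\det(I-D_{l-1}A)}{\det(I-D_lA)}=\int_0^1\operatorname{tr}\{\Delta_lA(I-D_l(v)A)^{-1}\}\,dv .$$
The right side is also the contribution of level zero. Writing $S=D_l(v)^{1/2}$, we obtain
$$\mathcal P(z^TAz-\operatorname{tr}AQ)=\sum_{l=0}^k\int_0^1\operatorname{tr}\{\Delta_lAS(I-SAS)^{-1}SA\}\,dv.\tag{7}$$

Take $A=\beta tJ$ and diagonalize $\beta SJS$. For each vector $e$ of an orthonormal eigenbasis, place mass $\beta e^TSJ\Delta_lJSe\ge0$ at its eigenvalue $x$. Sum over $l$ and integrate over $v$. This defines a measure $\rho$, not depending on $t$, for which (7) reads
$$\mathcal P(h_t)=\beta\int\frac{t^2}{1-tx}\,\rho(dx).$$
Its total mass is at most $2\beta(\operatorname{tr}Q)^2$. For $K=1$ the mass placed at $x$ is $|x|\Delta_l$, so $\rho([-\delta,\delta])\le Q\delta$.

*The limit.* Pass to a subsequence of the cascades of Lemma 4.1 along which $D^{(j)}\to D$ and $\rho_j\to\rho$ weakly. Let $[x_-,x_+]$ be the convex hull of zero and the spectrum of $\beta D^{1/2}JD^{1/2}$. It contains the support of $\rho$, and the bound for $K=1$ passes to the limit.

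Suppose that $\max(tx_-,tx_+)<1$. Then $\mathcal P_j(h_t)\to\beta\int t^2(1-tx)^{-1}\rho(dx)$, and it remains to control the truncation. Let $E_j'$ denote expectation when each $z_l$ is successively tilted by the density $\exp\{\zeta_l(f_l-f_{l-1})\}$ from the recursion for $h_t$. These tilts are exponentials of quadratic forms, so $z=\sum_lz_l$ is centered Gaussian under $E'_j$. Jensen's inequality at each level gives
$$\mathcal P_j(h)\ge\mathcal P_j(h_t)+E_j'(h-h_t)(z).$$

First take $h=h_t+\delta|z|^2$ with a small fixed $\delta>0$. By (7), the left side is bounded for large $j$, so $E_j'|z|^2\le C$. Gaussianity then gives $E_j'h_t^2\le C$. Next take $h=h_t\wedge\tau$, which yields
$$0\le\mathcal P_j(h_t)-\mathcal P_j(h_t\wedge\tau)\le C/\tau .$$
This proves the formula for $\psi(t)$.

Suppose instead that $\max(tx_-,tx_+)>1$, and fix $u\in\mathbb R^K$. Shifting $z_l$ by $\zeta_l\Delta_lu$ has relative entropy $\zeta_l^2u^T\Delta_lu/2$. The variational formula for $\log E\exp$, applied at each level, gives
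$$\mathcal P_j(h)\ge Eh(z+D^{(j)}u/2)-u^TD^{(j)}u/4,\qquad z\sim N(0,Q).$$
Take $h=h_t\wedge\tau$, and let $j\to\infty$ and then $\tau\to\infty$. We find
$$4\beta\psi(t)\ge u^TD^{1/2}(\beta tD^{1/2}JD^{1/2}-I)D^{1/2}u .$$
The matrix $\beta tD^{1/2}JD^{1/2}$ has an eigenvalue above one, with an eigenvector in the range of $D^{1/2}$. So the right side is unbounded in $u$. $\square$

**LEMMA 4.3.** *Let $\nu$ be admissible and let $\lambda=1+\kappa$. Suppose that either $\kappa=0$, or else $K=1$, $Q\le10$ and $0\le\kappa\le(b-1)/2$. Then*
$$\int\psi\,d\nu\ge\psi(\lambda)-C_\nu\kappa^{3/2}.$$

*Proof.* If $bx_+>1$ or $ax_->1$, then $\psi$ is infinite on a set of positive $\nu$-measure, and there is nothing to prove. Otherwise $[x_-,x_+]\subset[1/a,1/b]$. The integral formula for $\psi$ then holds on $(a,b)$, which contains $\lambda$ and has full $\nu$-measure.

For $x\in[1/a,1/b]$, the two moment conditions give
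$$\int\frac{t^2\,\nu(dt)}{1-tx}-\frac1{1-x}=\frac{x^2}{(1-x)^2}\int\frac{t^2(t-1)^2}{1-tx}\,\nu(dt)\ \ge\ c_\nu x^2,$$
with $c_\nu>0$. Integrating against $\rho$ settles the case $\kappa=0$.

On the same interval, $\lambda^2/(1-\lambda x)\le1/(1-x)+C\kappa$. The function $c_\nu x^2-C\kappa$ is at least $-C\kappa$, and it is negative only for $|x|\le C'\sqrt\kappa$. When $K=1$, this set has $\rho$-measure at most $10C'\sqrt\kappa$. $\square$

### 4.3. Proof of Theorem 3.4

Put $\lambda=1+\kappa$, with $\kappa=0$ unless $K=1$. All weights below lie in $[a,b]$. By monotone approximation we may take $\mathcal V$ finite.

*Step 1: reduction of the dimension.* Fix an integer $M\ge1$ and put $N=Mn$. Let $G_0$ and $G_1$ be independent standard Gaussian matrices of sizes $N\times p$ and $n\times N$. Replace each $V$ by $G_0V/\sqrt N$, keeping its offset $c(V)$. Let $\mathcal M'(d)$ be the resulting expected supremum over $G_1$, given $G_0$.

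We have $G_1G_0/\sqrt N=BG$, where $B=(G_1G_1^T/N)^{1/2}$ and $G=(G_1G_1^T)^{-1/2}G_1G_0$. The matrix $G$ is standard Gaussian and independent of $B$. With $\Lambda=\operatorname{diag}(d)$, the new problem is the old one with $A_d$ replaced by
$$G^TB\Lambda BG-(\operatorname{tr}\Lambda)\,G_0^TG_0/N .$$
By Lemma 3.6(ii) and (1),
$$\begin{aligned}|\mathcal M(d)-E\mathcal M'(d)|&\le K\,E\|B\Lambda B-\Lambda\|_{op}\,E\max_U|Gu|^2+Cn\,E\|G_0^TG_0/N-I\|_U\\&\le Cn/\sqrt M .\end{aligned}$$

Moreover, $|\mathcal M'(d^\circ)-\mathcal M'(\lambda\mathbf 1)|\le C\max_U|G_0u|^2$. The variable $\max_U|G_0u|$ is 1-Lipschitz in $G_0$ and has mean at most $2\sqrt N$. The event that it exceeds $3\sqrt N$ therefore contributes $o(1)$.

As $M$ is arbitrary, it suffices to prove the theorem for index sets in $\mathbb R^{N\times K}$ whose columns have norm at most 3. The error $o(n)$ must be uniform over these sets and their offsets, and $C_\nu$ must not depend on $M$.

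*Step 2: discretization.* Fix $\delta\in(0,1)$. Round each column to a $\delta$-net of the ball of radius 3, keeping the largest offset when matrices coincide. At most $(7/\delta)^{NK}$ matrices remain.

Choose a finite set of matrices $Q$, depending only on $\delta$ and $K$, such that each $V$ can be assigned one with $0\preceq Q-V^TV\preceq\delta^2I$. Append the $K$ rows $(Q-V^TV)^{1/2}$ to $V$. Now $V^TV=Q$, and $Q\le10$ if $K=1$. These changes alter the expected supremum by at most $C\delta N$.

By Poincaré's inequality, the supremum over each class $Q$ has variance $O(N)$. The overall expected supremum is thus the largest of those for the classes, up to $o(n)$. It is enough to treat one class.

Finally, replace the supremum by $\beta^{-1}\log\mathcal Z$, where
$$\mathcal Z=\sum_V\exp\Big\{\sum_ih_{d_i}(V^Tg_i)+\beta c(V)\Big\}.$$
The error is at most $NK\log(7/\delta)/\beta$. We take $\delta$ small and then $\beta$ large. It remains to prove the comparison for $\beta^{-1}E\log\mathcal Z$, with $M,\delta,Q$ and $\beta$ fixed.

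*Step 3: changing one weight at a time.* Add to the exponent the perturbation
$$\sum_\theta s_\theta\omega_\theta X_\theta(V),\qquad s_\theta=2^{-\theta}n^{1/3}.$$
The $\omega_\theta$ are independent and uniform on $[1,2]$. The $X_\theta$ are independent centered Gaussian processes with covariances $\chi_\theta(V^TV')/\max(1,\chi_\theta(Q))$. By Jensen's inequality, $E\log\mathcal Z$ changes by at most $n^{2/3}$.

Fix $\eta\in(0,1)$ and start with all weights equal to $\lambda$. Reserve $n_0=\lceil\eta n\rceil$ rows. Replace the other weights, one at a time, by independent draws from $\nu$.

At the step for row $i$, condition on $\omega$ and on the earlier draws. Call the Gibbs measure with row $i$ deleted the *cavity system*. The step changes $E\log\mathcal Z$ by
$$\mathcal D=\int\Psi_n(h_t)\,\nu(dt)-\Psi_n(h_\lambda),$$
where $\Psi_n$ refers to the cavity system.

The reserved rows control the last term. Let $\langle\cdot\rangle^+$ be the Gibbs average with row $i$ present at weight $\lambda$. It is unchanged when row $i$ and the reserved rows are mixed by an orthogonal matrix. Averaging over a uniform orthogonal matrix gives
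$$E\langle|V^Tg_i|^4\rangle^+\le C\,E\|G\|_{op}^4/n_0^2\le C,$$
where $G$ now has size $n\times(N+K)$. For $\tau>0$, Jensen's inequality yields
$$\Psi_n(h_\lambda)-\Psi_n(h_\lambda\wedge\tau)=-E\log\langle e^{-(h_\lambda-\tau)_+}\rangle^+\le E\langle(h_\lambda-\tau)_+\rangle^+\le C/\tau.\tag{8}$$
These constants depend on the fixed parameters but not on $n$. Since $\Psi_n(h_t)\ge0$, taking $\tau=1$ shows that $\mathcal D\ge-C$ for every cavity system.

*Step 4: most cavity systems nearly satisfy (5).* Define the defect of a cavity system as
$$\mathfrak d=\sum_\theta2^{-\theta}\min\big\{1,\ s_\theta^{-1}E\langle|X_\theta-E\langle X_\theta\rangle|\rangle\big\}.$$
We claim that its average over $\omega$ tends to zero, uniformly in the weights, the index set and the offsets.

Fix $\theta$, and let $\varphi$ be the log partition function as a function of $\omega_\theta\in[0,3]$. It is convex, with $\varphi'=s_\theta\langle X_\theta\rangle$. Poincaré's inequality gives $\operatorname{Var}\varphi\le Cn$. Gaussian integration by parts gives $0\le E\varphi'\le6s_\theta^2$. Integrating $E\varphi''$, we get
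$$\int_1^2E\langle(X_\theta-\langle X_\theta\rangle)^2\rangle\,d\omega_\theta\le6 .$$
Comparing $\varphi'$ with difference quotients of step $v\le1$, we also get
$$\int_1^2E|\varphi'-E\varphi'|\,d\omega_\theta\le C(vs_\theta^2+\sqrt n/v).$$
With $v=n^{1/4}/s_\theta$, these two bounds give
$$\int_1^2E\langle|X_\theta-E\langle X_\theta\rangle|\rangle\,d\omega_\theta\le Cn^{1/4}=o(s_\theta).$$
This proves the claim.

Now integrate by parts in $E\langle fX_\theta(V_1)\rangle-E\langle f\rangle E\langle X_\theta\rangle$. The terms involving $\chi_\theta(Q)$ cancel. What remains is the difference of the two sides of (5), multiplied by $s_\theta\omega_\theta/\max(1,\chi_\theta(Q))$. Hence, along any sequence of cavity systems with $\mathfrak d\to0$, every distributional limit of the overlaps satisfies (5).

*Step 5: conclusion.* Take a sequence of cavity systems with $\mathfrak d\to0$. The overlaps are bounded, so any subsequence has a further subsequence along which they converge in distribution. Along it, monotonicity and Fatou's lemma give
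$$\liminf\int\Psi_n(h_t)\,\nu(dt)\ge\beta\int\psi\,d\nu .$$
By (8), $\Psi_n(h_\lambda)$ is bounded and its upper limit is at most $\beta\psi(\lambda)$. Lemma 4.3 therefore gives $\liminf\mathcal D\ge-\beta C_\nu\kappa^{3/2}$.

Since the sequence was arbitrary, this bound holds, up to any prescribed error, for all cavity systems with sufficiently large $n$ and sufficiently small defect. The other cavity systems have vanishing probability by Step 4, and they satisfy $\mathcal D\ge-C$. Summing over the rows, we find that the replacements decrease $\beta^{-1}E\log\mathcal Z$ by at most $C_\nu\kappa^{3/2}n+o(n)$.

The final weights lie in $[a,b]$, and their distribution function is within $\eta+o_P(1)$ of that of $\nu$. After sorting, they are within $\varpi(\eta)+o_P(1)$ of $d^\circ$ in maximum norm, where $\varpi$ is the modulus of continuity of the quantile function. The quantity $\beta^{-1}E\log\mathcal Z$ is symmetric in the weights and $CN$-Lipschitz in that norm. Letting $\eta\to0$ completes the proof. $\square$

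## 5. SMALL EFFECTIVE RANK

We prove Proposition 3.5 by an interpolation of the kind used by Nourdin, Peccati and Viens (2014). By scaling and approximation, assume that $\sigma=1$, $\|d\|_\infty=1$ and $\mathcal V$ is finite. Put $\delta=(r/n)^{1/8}$, so that $w=\delta^4\sqrt n$.

*Freezing one factor.* By Sudakov's inequality, $U$ has a $\delta$-net of log-cardinality at most $Cw^2/\delta^2$. Round the columns of $V$ to this net to obtain $V_0$. For symmetric $A$,
$$\operatorname{tr}(JV^TAV)=\operatorname{tr}\{JV_0^TA(2V-V_0)\}+\operatorname{tr}\{J(V-V_0)^TA(V-V_0)\}.$$
Project each column of $2V-V_0$ on the range of $V_0$. Round the projection to a fixed $\delta^2$-net of the ball of radius 3 in that range, and leave the orthogonal component unchanged. Call the resulting matrix $V_1$.

The *label* of $V$ consists of $V_0$ and the rounded projections. The logarithm of the number of labels is at most $Cw^2/\delta^2$. If $V$ and $V'$ have the same label, then $V_0=V_0'$ and $(V_1-V_1')^TV_0=0$.

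Let $S$ be the union of the unit balls of all the ranges of the $V_0$ and of the set $\{u\in2U/\delta:|u|\le1\}$. It has radius at most one and width at most $Cw/\delta$. With $B=V_0JV_1^T$,
$$|\operatorname{tr}(JV^TAV)-\operatorname{tr}(B^TA)|\le2K\delta^2\|A\|_S .$$
For both $A=A_d$ and $A=\|d\|_2Z$, the right side has mean at most $C(\delta\sqrt nw+w^2)\le C\delta s$. The columns of $V_0$ and $V_1$ lie in $U'=3U+\delta^2S$, which has radius at most 4 and width at most $Cw$.

*An auxiliary process.* Let $\xi(V)$ be the sum of $\operatorname{tr}(\Gamma_1^TV_1)$ and a standard normal variable attached to the label of $V$. Here $\Gamma_1$ is standard Gaussian, and all these variables are independent of each other and of $G$ and $Z$. Then $E\max|\xi|\le Cw/\delta$, and the increment variance is
$$\varrho(V,V')=\|V_1-V_1'\|_{HS}^2+2\cdot1\{\text{the labels differ}\}.$$
Adding $\delta^2\sqrt n\,\xi$ changes an expected supremum by at most $C\delta s$.

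*Interpolation.* Define
$$\varphi(t)=\frac1\beta E\log\sum_V\exp\beta\Big[\operatorname{tr}\{B^T(\sqrt t\,A_d+\sqrt{1-t}\,\|d\|_2Z)\}+\delta^2\sqrt n\,\xi(V)+c(V)\Big].$$
For each row, use the identity $E(g^TBg-\operatorname{tr}B)f(g)=Eg^TB\nabla f(g)$. For $Z$, use ordinary Gaussian integration by parts. After symmetrizing in two Gibbs draws $V$ and $V'$, we obtain
$$\varphi'(t)=\frac\beta4E\big\langle\operatorname{tr}\{A_{d^2}H(H+H^T)\}\big\rangle,\qquad H=B-B',\quad d^2=(d_i^2)_{i\le n}.$$

If the labels agree, then $H^2=0$ and $HH^T=V_0J(V_1-V_1')^T(V_1-V_1')JV_0^T$. If they differ, $H(H+H^T)$ is a sum of boundedly many terms $uv^T$, with $u,v\in U'$ and bounded coefficients. In both cases the trace is at most $C\|A_{d^2}\|_{U'}\,\varrho(V,V')$ in absolute value.

Given $G$ and $Z$, integration by parts in $\xi$ shows that
$$\tfrac12\beta\delta^2\sqrt n\,E_\xi\langle\varrho\rangle=E_\xi\langle\xi\rangle\le Cw/\delta .$$
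Since $E\|A_{d^2}\|_{U'}\le C\sqrt nw$, it follows that $|\varphi'(t)|\le Cw^2/\delta^3\le C\delta s$, uniformly in $\beta$. Integrate over $t$ and let $\beta\to\infty$. $\square$

## 6. DISCUSSION

For normal data, the condition $n/\log p\to\infty$ of van der Laan and Bryan makes their bootstrap quantile of the largest covariance error correct to first order, by Theorem 3.1(b). Without that condition the quantile is still conservative to first order. For quadratic losses, parts (b) and (c) show that it is first-order exact precisely when $r/n\to0$. By (1), this is also when the expected relative error of $\hat\Sigma$ tends to zero.

The results have several limits. Normality cannot simply be dropped, since excess kurtosis invalidates the method even for one gene. The loss must not depend on the data. For example, the bootstrap ratios $\tilde\Sigma_{jj}/\hat\Sigma_{jj}$ never exceed $\|W\|_{op}\approx4$, whereas $\max_j\hat\Sigma_{jj}/\Sigma_{jj}$ diverges for independent genes when $\log p/n\to\infty$.

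We have not proved coverage without the inflation $1+\epsilon$ in general, and the compactness argument of section 4 gives no rate of convergence. Finally, the theorems justify confidence statements about a target subset as in section 2.3. They do not assert that bootstrap selection frequencies estimate single-gene probabilities.
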